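\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,mathtools,amssymb}
\usepackage{hyperref}

\title[Convexity of the entropy with fractional pressure]{Convexity of the entropy for the porous medium equation with fractional pressure and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand\R{\mathbb R}
\newcommand\Z{\mathbb Z}
\newcommand\D{\mathcal D}
\newcommand\X{\mathcal X}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\begin{document}

\begin{abstract}
We consider the equation $\partial_tu=\dv(u\nabla p)$, $p=(-\Delta)^{-s}u$, in $\R^d$. For $d=1$ and $s=1/2$ it is the Dyson equation, and Pesce deduced from Cotlar's identity that the entropy production decreases in time. We prove this monotonicity in every dimension and for every $0<s<1$, by writing the dissipation of the entropy production as a sum of six nonnegative terms. Consequently, every vanishing viscosity solution starting from a bounded probability density with finite second moment has a convex entropy and satisfies $\|u(t)\|_{\dot H^{1-s}}^2\le 3/(2t)$. Away from $t=0$, it also satisfies $\sqrt u\,D^2p\in L^2_{t,x}$ and has $4(1-s)/3$ space derivatives in $L^3_{t,x}$. As an application, from any positive time on, such a solution is carried by a unique flow of particles which do not collide.
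\end{abstract}

\maketitle

{\footnotesize\tableofcontents}

\section{Introduction}

This paper is about the regularity of nonnegative solutions of the porous medium equation with fractional pressure
\begin{equation}\label{eq:main}
\partial_tu=\dv(u\nabla p),\qquad p=(-\Delta)^{-s}u\qquad\text{in }(0,+\infty)\times\R^d,
\end{equation}
where $d\ge1$ and $0<s<1$. The initial condition is a probability density, which is allowed to vanish.

The equation was studied in this form by Caffarelli and V\'azquez \cite{CV11}. It is the mean field equation of a gas with Riesz repulsion \cite{Serfaty}, and on the line it describes dislocations \cite{BKM}. For $d=1$ and $s=1/2$, the velocity $-\partial_xp$ is the Hilbert transform of $u$ and \eqref{eq:main} is the Dyson equation of random matrix theory.

Weak solutions were constructed in \cite{CV11,BIK,LMS}. The De Giorgi method gives their H\"older continuity with a non explicit exponent \cite{CSV,CV16}, and smooth data give classical solutions for a short time \cite{CJ}. On the Sobolev scale, the basic global information comes from the entropy:
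\begin{equation}\label{eq:entropy}
\frac{d}{dt}\int_{\R^d}u\log u=-I(u),\qquad I(u):=\|u\|^2_{\dot H^{1-s}}=-\int_{\R^d}u\,\Delta p .
\end{equation}
It gives $1-s$ space derivatives in $L^2_{t,x}$.

Much more is known for the Dyson equation, whose solutions are free convolutions and are $C^{1/3}$ by a theorem of Biane \cite{Biane}. Looking for a PDE proof of this regularity, Pesce \cite{Pesce} recently differentiated \eqref{eq:entropy} once more and obtained
\begin{equation}\label{eq:pesce}
-\frac{d}{dt}I(u)=\int_\R u\,\big((-\Delta)^{1/2}u\big)^2+\int_\R u\,(\partial_xu)^2\qquad(d=1,\ s=1/2),
\end{equation}
from which he deduced a bound in $L^3_tC^{1/3}_x$. See \cite{BG} for related estimates on one-dimensional transport equations. The proof of \eqref{eq:pesce} rests on Cotlar's identity, that is, on the fact that the square of a holomorphic function is holomorphic. It is therefore tied to one dimension and to one value of $s$. The other case known to us in which the entropy is convex in time is the local equation $s=0$, see Alazard and Bresch \cite{AB}. There was reason to doubt that such second order information survives for $s>0$ and $d\ge2$: the Bakry--\'Emery computation for the energy leads to a matrix kernel with $d-1$ negative eigenvalues \cite[Section 2]{CHSV}.

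We show that \emph{$I$ is a Lyapunov functional of \eqref{eq:main} for all $d$ and all $s$}. For smooth nonnegative solutions that decay at infinity, Theorem \ref{thm:apriori} gives
\begin{equation}\label{eq:intro}
-\frac{d}{dt}I(u)\ \ge\ \frac23\int_{\R^d}u(\Delta p)^2+(1-s)\int_{\R^d}u|D^2p|^2+c\,\|u\|^3_{\dot B^{4(1-s)/3}_{3,3}},
\end{equation}
where $c=c(d,s)>0$. Theorem \ref{thm:weak} extends the integrated form of this inequality to every vanishing viscosity solution whose initial density is bounded and has a finite second moment. The entropy of such a solution is convex on $(0,+\infty)$, and
\[
-\int_{\R^d}u\,\Delta p\ \le\ \frac{3}{2t}\qquad\text{for every }t>0 .
\]
This is an averaged Aronson--B\'enilan inequality whose constant depends neither on $d$ nor on $s$. For comparison, the left-hand side equals $d/((d+2-2s)t)$ for the self-similar solution of \cite{BIK}. When $s=1/2$ we obtain Pesce's estimate $u^{3/2}\in L^2_t\dot H^1_x$ in every dimension. When $d<4(1-s)$ we obtain, for almost every time, the explicit H\"older exponent $(4-4s-d)/3$, which is $1/3$ for the Dyson equation. To our knowledge, these are the first global Sobolev estimates beyond the level of \eqref{eq:entropy} for large data with vacuum in dimension $d\ge2$. We make no claim about the uniqueness of solutions of \eqref{eq:main}, or about arbitrary weak solutions.

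In place of holomorphic functions we use the Caffarelli--Silvestre extensions \cite{CS} of both $u$ and $\nabla p$, which solve a first order system. Integrations by parts in the half-space express $-\frac d{dt}I$ as a sum of nonnegative terms and one term without a sign, which is absent when $d=1$. The main point is to control that term in every dimension. For this we use a second positive weight besides the extension of $u$. It comes from the fact that this extension, divided by a suitable power of the height, is nonincreasing in the height.

The bound on $\sqrt u\,D^2p$ has a Lagrangian consequence. The entropy estimate gives the velocity $-\nabla p$ only $s<1$ derivatives, which is below the reach of the DiPerna--Lions theory \cite{DL}. Inequality \eqref{eq:intro} gives it one full derivative, but only where there is mass. Combining this with the Besov bound, we prove in Theorem \ref{thm:flow} that the solutions above are transported, from any positive time on, by a unique flow of particles without collisions.

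In Section \ref{sec:reg} we prove \eqref{eq:intro}, justify it for vanishing viscosity solutions, and extend the a priori estimates to the equation with a Lipschitz drift. Section \ref{sec:flow} is devoted to the trajectories.

\section{Convexity of the entropy and regularity}\label{sec:reg}

\subsection{Notation}\leavevmode

\noindent$\bullet$ Throughout the paper,
\[
k=\frac1s\in(1,+\infty),\qquad \alpha=\frac{4(1-s)}3 .
\]
The operators $\nabla$, $\dv$, $\Delta$ and $D^2$ act on $x$ only. Tensors carry the Euclidean norm, $\|\cdot\|_r$ is the norm of $L^r(\R^d)$, and $\delta_hf=f(\cdot+h)-f$. A single integral without domain is over $\R^d$. We fix a mollifier $\varphi\ge0$ supported in the unit ball and set $\varphi_\rho=\rho^{-d}\varphi(\cdot/\rho)$.

\noindent$\bullet$ Only derivatives of $p$ are used. For $u\in L^1$, the field $\nabla p$ is defined by the Fourier multiplier $i\xi|\xi|^{-2s}$, which is locally integrable for all $d$ and $s$. We write $m(D)$ for the multiplier with symbol $m(\xi)$.

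\noindent$\bullet$ With $(\Delta_j)_{j\in\Z}$ the homogeneous Littlewood--Paley blocks, the seminorm of $\dot B^\alpha_{3,3}$ is
\[
\|u\|_{\dot B}^3=\sum_{j\in\Z}2^{3\alpha j}\|\Delta_ju\|_3^3 .
\]
Recall also that, for $0<\nu<1$, $\|f\|_{\dot H^\nu}^2$ is a constant multiple of $\int\|\delta_hf\|_2^2|h|^{-d-2\nu}dh$.

\noindent$\bullet$ Let $\X$ be the set of nonnegative functions that belong to $L^1$ and to every $H^n$. For $u\in\X$ we set
\[
\D(u)=-2\int u\,\nabla p\cdot\nabla\Delta p .
\]
Along a smooth solution of \eqref{eq:main} with values in $\X$, we have $\frac d{dt}I(u)=-2\int\partial_tu\,\Delta p=-\D(u)$.

\noindent$\bullet$ For $0<\nu<1$, let $\theta_\nu(r)=\frac{2^{1-\nu}}{\Gamma(\nu)}r^\nu K_\nu(r)$, where $K_\nu$ is the modified Bessel function. The function $\theta_\nu$ is smooth and positive on $(0,+\infty)$, tends to $1$ at $0$ and decays exponentially. Since $(r^\nu K_\nu)'=-r^\nu K_{1-\nu}$,
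\begin{equation}\label{eq:bessel}
\theta_\nu'(r)=-\kappa_\nu r^{2\nu-1}\theta_{1-\nu}(r),\qquad \kappa_\nu=2^{1-2\nu}\frac{\Gamma(1-\nu)}{\Gamma(\nu)}=\frac1{\kappa_{1-\nu}} .
\end{equation}
For $z>0$, the operator $\theta_\nu(z|D|)$ is the convolution with the Poisson kernel of \cite{CS},
\begin{equation}\label{eq:poisson}
c_{d,\nu}\,z^{2\nu}(z^2+|x|^2)^{-d/2-\nu},\qquad c_{d,\nu}>0 .
\end{equation}

\subsection{A priori estimates}

In this subsection $u\in\X$ is fixed and time plays no role. We measure the height in the half-space by $y=\kappa_sz^{2s}/(2s)$ and define the following functions of $(x,y)$:
\[
U=\theta_{1-s}(z|D|)u,\qquad V=\theta_s(z|D|)\nabla p,\qquad Q=\nabla V,\qquad q=\tr Q=\dv V .
\]
At $y=0$ they are equal to $u$, $\nabla p$, $D^2p$ and $\Delta p$. We also set $\mu=\kappa_s^{-2}z^{2-4s}$, which is a positive multiple of $y^{k-2}$. In this subsection, double integrals are over $\R^d\times(0,+\infty)$ with respect to $dx\,dy$.

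\begin{lemma}\label{lem:ext}
We have
\begin{equation}\label{eq:system}
\partial_yU=\mu q,\qquad \partial_yV=-\nabla U,\qquad \partial_yQ=-D^2U,\qquad\partial_yq=-\Delta U .
\end{equation}
Moreover $U\ge0$ and $W:=(k-1)U-y\,\partial_yU\ge0$.
\end{lemma}

\begin{proof}
By \eqref{eq:bessel}, $\partial_zU=\kappa_s^{-1}z^{1-2s}q$ and $\partial_zV=-\kappa_sz^{2s-1}\nabla U$. Since $dy=\kappa_sz^{2s-1}dz$, this gives the first two equations. The other two follow by differentiation in $x$. As $u\ge0$, formula \eqref{eq:poisson} shows that $U\ge0$ and that $z^{2s-2}U$ is nonincreasing in $z$. This means that $y^{1-k}U$ is nonincreasing in $y$, that is, $W\ge0$.
\end{proof}

We introduce the nonnegative quantities
\begin{gather*}
P_0=\int u(\Delta p)^2,\qquad P_1=\int u|D^2p|^2,\\
J_0=\iint yU(\Delta U)^2,\qquad J_1=\iint y\mu U|\nabla q|^2,\qquad J_2=\iint yU|D^2U|^2,\\
J_3=\iint y\mu U|\nabla Q|^2,\qquad J_4=\iint yW\big(\mu|\nabla q|^2+|D^2U|^2\big),
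\end{gather*}
and four quantities without a sign,
\[
N_1=\iint\mu q^3,\qquad N_2=\iint\mu q|Q|^2,\qquad N_3=\iint q|\nabla U|^2,\qquad E=J_0-J_2 .
\]

\begin{lemma}\label{lem:identities}
These integrals converge absolutely, and
\begin{gather}
\D(u)=P_0+P_1+N_2+N_3,\label{eq:a}\\
kN_1=2(J_0+J_1)-P_0,\qquad kN_2=2(J_2+J_3)-P_1,\label{eq:b}\\
3N_3=(k-1)N_1-2E,\label{eq:c}\\
(k+1)E=(k-1)\big(2J_1+2J_2+\tfrac12P_0\big)-3J_4 .\label{eq:d}
\end{gather}
In addition,
\begin{equation}\label{eq:e}
k\iint\mu|q|^3\le2(J_0+J_1)+P_0 .
\end{equation}
\end{lemma}

\begin{proof}
We first settle convergence. The functions $U$ and $Q$ are continuous up to $y=0$ with values in every $H^n$, and so is $V$ with values in $L^\infty$. Since $k>1$, the weight $\mu$ is integrable at $0$ and $y\mu\to0$ there. Since $\hat u$ is bounded, for $j\ge0$ and $r\in\{2,\infty\}$ we have
\[
\|\nabla^jU\|_r\le Cz^{-j-d+d/r},\qquad\|\nabla^jQ\|_r\le Cz^{2s-2-j-d+d/r},\qquad\|V\|_\infty\le Cz^{2s-1-d}.
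\]
Hence, as $y\to+\infty$, every boundary term below is $O(z^{4s-4-2d})$, and every function that we integrate in $y$ is $O(z^{4s-4-2d}/y)$. All the integrals therefore converge and there is no contribution from infinity.

\smallskip
\noindent$\bullet$ \emph{Proof of \eqref{eq:a}.} By \eqref{eq:system},
\[
\frac d{dy}\Big(-2\int UV\cdot\nabla q\Big)=-2\mu\int qV\cdot\nabla q+2\int U\nabla U\cdot\nabla q+2\int UV\cdot\nabla\Delta U .
\]
After integration by parts in $x$, the three terms are respectively
\[
\mu\int q^3,\qquad -2\int q|\nabla U|^2-2\int Uq\,\Delta U,\qquad \int q|\nabla U|^2-2\int U\,Q:D^2U .
\]
On the other hand,
\[
\frac d{dy}\int U(q^2+|Q|^2)=\mu\int(q^3+q|Q|^2)-2\int U\,(q\,\Delta U+Q:D^2U).
\]
Subtracting, we get
\[
\frac d{dy}\Big(-2\int UV\cdot\nabla q-\int U(q^2+|Q|^2)\Big)=-\mu\int q|Q|^2-\int q|\nabla U|^2 ,
\]
and \eqref{eq:a} follows by integration in $y$.

\smallskip
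\noindent$\bullet$ \emph{Proof of \eqref{eq:b} and \eqref{eq:e}.} Let $\mathcal L=\partial_y^2+\mu\Delta$, and let $f$ be either $q$ or an entry of $Q$. By \eqref{eq:system}, $\mathcal Lf=0$ and
\[
\mathcal L(yU)=2\mu q+y\mu'q+y\mu(\partial_yq+\Delta U)=k\mu q .
\]
Let $\Phi\in C^2(\R)$ satisfy $\Phi(0)=\Phi'(0)=0$ and $|\Phi''|\le2$. At $y=0$ the function $yU$ vanishes and $\partial_y(yU)=U+y\mu q$ equals $u$. Green's formula for $yU$ and $\Phi(f)$ thus reads
\begin{equation}\label{eq:green}
\iint yU\,\Phi''(f)\big((\partial_yf)^2+\mu|\nabla f|^2\big)=k\iint\mu q\,\Phi(f)+\int u\,\Phi(f|_{y=0}).
\end{equation}
The choice $\Phi(r)=r^2$ gives \eqref{eq:b}, with a sum over the entries of $Q$ for the second identity. Next take $f=q$ and $\Phi(r)=r\sqrt{r^2+\delta^2}-\delta r$. This function is admissible, $|\Phi(r)|\le r^2$, and $0\le r\Phi(r)\to|r|^3$ as $\delta\to0$. Fatou's lemma gives \eqref{eq:e}.

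\smallskip
\noindent$\bullet$ \emph{Proof of \eqref{eq:c}.} Since $(\Delta U)^2-|D^2U|^2=\dv(\Delta U\,\nabla U-\frac12\nabla|\nabla U|^2)$, we have
\begin{equation}\label{eq:defe}
e(y):=\int U\big((\Delta U)^2-|D^2U|^2\big)=-\frac32\int|\nabla U|^2\Delta U ,
\end{equation}
and $E=\int_0^\infty y\,e(y)\,dy$. By \eqref{eq:system},
\[
\frac d{dy}\int q|\nabla U|^2=-\int|\nabla U|^2\Delta U-\mu\int q^2\Delta U=\frac23\,e(y)+\frac\mu3\,\frac d{dy}\int q^3 .
\]
We multiply by $y$ and integrate by parts, using $(y\mu)'=(k-1)\mu$. The result is $-N_3=\frac23E-\frac{k-1}3N_1$.

\smallskip
\noindent$\bullet$ \emph{Proof of \eqref{eq:d}.} By definition of $W$, we have $J_4=(k-1)(J_1+J_2)-Z_1+Z_2$, where
\[
Z_1=\iint y^2\partial_yU\big(\mu|\nabla q|^2+(\Delta U)^2\big),\qquad Z_2=\iint y^2\partial_yU\big((\Delta U)^2-|D^2U|^2\big).
\]
Since $\mathcal L(q^3)=6q\big((\Delta U)^2+\mu|\nabla q|^2\big)$ and $(y^2\mu)''=k(k-1)\mu$,
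\[
Z_1=\frac16\iint y^2\mu\,\mathcal L(q^3)=\frac{k(k-1)}6N_1=\frac{k-1}6\,(2J_1+2J_2+2E-P_0),
\]
where the last equality is \eqref{eq:b}. For $Z_2$, we differentiate the last expression in \eqref{eq:defe} and integrate by parts in $x$:
\[
e'(y)=3\int\partial_yU\,\dv\big(\Delta U\,\nabla U-\tfrac12\nabla|\nabla U|^2\big)=3\int\partial_yU\big((\Delta U)^2-|D^2U|^2\big).
\]
Hence $Z_2=\frac13\int_0^\infty y^2e'(y)\,dy=-\frac23E$. Collecting the terms,
\[
J_4=\frac{2(k-1)}3(J_1+J_2)+\frac{k-1}6P_0-\frac{k+1}3E .\qedhere
\]
\end{proof}

We can now state the identity that replaces \eqref{eq:pesce}.

\begin{theorem}\label{thm:apriori}
Let $d\ge1$, $0<s<1$ and $u\in\X$. Then
\begin{equation}\label{eq:identity}
\begin{split}
\D(u)={}&\frac{2(1+s+s^2)}{3(1+s)}\,P_0+(1-s)P_1+\frac{2(1-s)^2}{3(1+s)}\,J_1\\
&+\frac{2(1+s+4s^2)}{3(1+s)}\,J_2+2s\,J_3+\frac{2s^2}{1+s}\,J_4 ,
\end{split}
\end{equation}
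and all six terms are nonnegative. Moreover there is $c=c(d,s)>0$ such that
\begin{equation}\label{eq:coercive}
\D(u)\ge\frac23\int u(\Delta p)^2+(1-s)\int u|D^2p|^2+c\,\|u\|_{\dot B}^3 .
\end{equation}
\end{theorem}

\begin{proof}
We insert \eqref{eq:c} and then \eqref{eq:b} in \eqref{eq:a}, and write $J_0=J_2+E$. Since $k=1/s$, this gives
\begin{equation}\label{eq:intermediate}
\D(u)=\frac{2+s}3P_0+(1-s)P_1+\frac{2(1-s)}3J_1+\frac{2(1+2s)}3J_2+2sJ_3-\frac{2s}3E .
\end{equation}
By \eqref{eq:d},
\begin{equation}\label{eq:E}
E=\frac{1-s}{1+s}\Big(2J_1+2J_2+\frac12P_0\Big)-\frac{3s}{1+s}J_4 ,
\end{equation}
and \eqref{eq:identity} follows.

The coefficient of $P_0$ in \eqref{eq:identity} is strictly larger than $2/3$. So, for some $c_s>0$,
\[
\D(u)\ge\tfrac23P_0+(1-s)P_1+c_s(P_0+J_1+J_2).
\]
By \eqref{eq:e} and \eqref{eq:E}, $k\iint\mu|q|^3\le6(J_1+J_2)+2P_0$. It remains to bound $\iint\mu|q|^3$ from below. We have $q=-\theta_s(z|D|)|D|^{2-2s}u$, and $\theta_s$ is smooth and positive on $(0,+\infty)$. Dividing by this symbol on the support of the block $\Delta_j$, we obtain
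\[
\|\Delta_ju\|_3\le C\,2^{-(2-2s)j}\|q\|_3\qquad\text{whenever }2^{-j}\le z\le2^{1-j}.
\]
Since $\mu\,dy=\kappa_s^{-1}z^{1-2s}dz$, the sum over these intervals of $z$ gives
\[
\iint\mu|q|^3\ge c\sum_{j\in\Z}2^{4(1-s)j}\|\Delta_ju\|_3^3=c\,\|u\|_{\dot B}^3 .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:half}
If $s=1/2$, then $\|u^{3/2}\|_{\dot H^1}^2\le36\,\D(u)$ for every $d\ge1$ and every $u\in\X$.
\end{corollary}

\begin{proof}
Here $k=2$ and $\mu=1$, so \eqref{eq:system} gives
\[
\frac d{dy}\int U(|\nabla U|^2-q^2)=-\int q|\nabla U|^2-\int q^3 .
\]
We integrate in $y$ and use \eqref{eq:b} and \eqref{eq:c}:
\begin{equation}\label{eq:gradient}
\int u|\nabla u|^2=P_0+N_1+N_3=\frac13P_0+\frac43(J_1+J_2)+\frac23E .
\end{equation}
By \eqref{eq:E} this is at most $\frac49P_0+\frac{16}9(J_1+J_2)$, while \eqref{eq:identity} gives $\D(u)\ge\frac79P_0+\frac19(J_1+J_2)$. Therefore $\frac49\|u^{3/2}\|^2_{\dot H^1}=\int u|\nabla u|^2\le16\,\D(u)$.
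\end{proof}

\begin{remark}
When $d=1$ we have $E=0$, $P_0=P_1$ and $J_1=J_3$. If moreover $s=1/2$, then \eqref{eq:intermediate} and \eqref{eq:gradient} give $\D(u)=P_0+\int u(\partial_xu)^2$, which is \eqref{eq:pesce}. In general, the pointwise inequality $(\Delta U)^2\le d\,|D^2U|^2$ makes the right-hand side of \eqref{eq:intermediate} nonnegative only for $d\le3+1/s$. The weight $W$ removes this restriction.
\end{remark}

\subsection{Regularity of vanishing viscosity solutions}

Let $u_0$ be a bounded probability density with finite second moment. For $0<\eps\le1$, choose probability densities $u_0^\eps\in C_c^\infty$ that converge weakly to $u_0$, with uniformly bounded $L^\infty$ norms and second moments. As in \cite{BIK}, we consider
\begin{equation}\label{eq:viscous}
\partial_tu^\eps=\dv(u^\eps\nabla p^\eps)+\eps\Delta u^\eps,\qquad p^\eps=(-\Delta)^{-s}u^\eps,\qquad u^\eps(0)=u_0^\eps .
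\end{equation}
A \emph{vanishing viscosity solution} with initial condition $u_0$ is any limit of $u^\eps$ along a sequence $\eps\to0$, for the weak topology of probability measures and locally uniformly in time. The term always includes the above assumptions on $u_0$. The next lemma is standard (compare \cite[Theorem 5.1]{BIK}).

\begin{lemma}\label{lem:viscous}
Problem \eqref{eq:viscous} has a unique global solution that is continuous in time with values in $L^1$ and is $C^1$ with values in every $H^n$. It is nonnegative, has mass one, and $\|u^\eps(t)\|_\infty\le\|u_0^\eps\|_\infty$.
\end{lemma}

\begin{proof}
We drop the superscript. Let $n$ be a large integer and $\lambda=(1-2s)_+<1$. The quadratic map $u\mapsto u\nabla p$ is bounded from $L^1\cap H^n$ to $L^1\cap H^{n-\lambda}$. The operator $\dv e^{\eps t\Delta}$ maps the second space to the first with norm $O(t^{-(1+\lambda)/2})$ as $t\to0$. A fixed point argument therefore gives a unique local solution, and its mass is conserved. It is nonnegative by the maximum principle for linear equations with bounded coefficients. Its maximum does not increase, because $\dv(u\nabla p)=-u(-\Delta)^{1-s}u\le0$ at a maximum point.

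Let $N=1+\|u\|_{H^{n+1}}$ and fix $\beta\in(\lambda,1)$. By interpolation with the bounds in $L^1$ and $L^\infty$,
\[
\|\nabla p\|_{\dot H^n}\le CN^{1-\frac{2s}{n+1}},\qquad\|u\|_{H^n}\le CN^{1-\frac1{n+1}},\qquad\|\nabla p\|_\infty\le C(1+\|u\|_{C^\beta})\le CN^{\frac\beta{n+1-d/2}} .
\]
For $n$ large, the tame product estimate then yields $\|u\nabla p\|_{H^n}\le CN^{1-\eta}$ with $\eta>0$. Hence
\[
\frac d{dt}\|u\|_{H^n}^2+2\eps\|\nabla u\|_{H^n}^2\le CN^{2-\eta}\le\eps\|\nabla u\|_{H^n}^2+C_\eps ,
\]
and the solution is global in every $H^n$. The regularity in time follows from the equation.
\end{proof}

\begin{proposition}\label{prop:limit}
Vanishing viscosity solutions exist. Each of them solves \eqref{eq:main} in the sense of distributions, is bounded, has a locally bounded second moment, and satisfies $\nabla p\in L^2_{\rm loc}([0,+\infty);L^2+L^\infty)$. Moreover, for every $t>0$,
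\begin{equation}\label{eq:bounds}
I(u(t))\le\frac3{2t},\qquad c\int_t^\infty\|u(t')\|_{\dot B}^3\,dt'\le\frac3{2t} .
\end{equation}
\end{proposition}

\begin{proof}
We have $\frac d{dt}I(u^\eps)=-\D(u^\eps)-2\eps\|u^\eps\|^2_{\dot H^{2-s}}$. Since the mass is one, the Cauchy--Schwarz inequality gives $I^2\le P_0$. So \eqref{eq:coercive} implies $\frac d{dt}I(u^\eps)\le-\frac23I(u^\eps)^2$, and
\begin{equation}\label{eq:viscousbounds}
\int_t^\infty\D(u^\eps(t'))\,dt'\le I(u^\eps(t))\le\frac3{2t} .
\end{equation}

If $s>1/2$, the kernel of $u\mapsto\nabla p$ has size $|x|^{2s-1-d}$, so $\nabla p^\eps$ is uniformly bounded. If $s\le1/2$, interpolation between $L^2$ and $\dot H^{1-s}$ gives $\|\nabla p^\eps(t)\|_2^2\le Ct^{-(1-2s)/(1-s)}$, which is integrable at $0$. In both cases $\int_0^T\!\int u^\eps|\nabla p^\eps|^2$ is bounded uniformly in $\eps$. Testing \eqref{eq:viscous} with truncations of $|x|^2$ and applying Gr\"onwall's lemma, we bound the second moments on $[0,T]$. Testing it with functions in $C_c^\infty$, we get equicontinuity in time. Limits therefore exist by Ascoli's theorem.

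Let $u$ be such a limit. For each $t>0$, the family $u^\eps(t)$ is tight and bounded in $H^{1-s}\cap L^\infty$. Hence it converges to $u(t)$ in $L^r$ for $1\le r<\infty$. As $\nabla p^\eps$ converges weakly to $\nabla p$ in $L^2_{\rm loc}$, we can pass to the limit in the equation. The remaining statements follow from the bounds above, \eqref{eq:coercive} and lower semicontinuity.
\end{proof}

This limit does not directly give the monotonicity of $I$, because $I(u^\eps(t))$ need not converge to $I(u(t))$. However, the Besov regularity in \eqref{eq:bounds} is just enough to differentiate $I$ on the limit itself. The argument follows the proofs of energy conservation for the Euler equation in \cite{CET,IO}. We write $u_r=e^{r\Delta}u$ and $\nabla p_r=e^{r\Delta}\nabla p$.

\begin{lemma}\label{lem:commutator}
Let $0\le u\in L^1\cap L^\infty\cap H^{1-s}$ with $\|u\|_{\dot B}<\infty$. For $\tau>0$ set
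\[
R_\tau(u)=2\int u\,\nabla p\cdot\nabla\Delta p_{2\tau}+\D(u_\tau).
\]
Then $|R_\tau(u)|\le C(d,s)\|u\|_{\dot B}^3$, and $R_\tau(u)\to0$ as $\tau\to0$.
\end{lemma}

\begin{proof}
If the symbol $m$ is smooth away from $0$ and homogeneous of degree $n>\alpha$, then
\[
\|m(D)u_r\|_3\le C\,r^{(\alpha-n)/2}\sum_{j\in\Z}(4^jr)^{(n-\alpha)/2}e^{-c4^jr}\,2^{\alpha j}\|\Delta_ju\|_3 .
\]
The sum is at most $C\|u\|_{\dot B}$. It tends to $0$ with $r$, because $2^{\alpha j}\|\Delta_ju\|_3\to0$ as $j\to+\infty$. Since $2-2s=3\alpha/2$, we deduce that for $0<r\le2\tau$,
\begin{equation}\label{eq:heat}
\|D^2u_r\|_3\le\omega\,r^{\alpha/2-1},\qquad\|D^2p_r\|_3\le\omega\,r^{-\alpha/4},\qquad\|D^3p_r\|_3\le\omega\,r^{-1/2-\alpha/4},
\end{equation}
where $\omega=\omega(\tau)\le C\|u\|_{\dot B}$ tends to $0$ with $\tau$.

Let $F(r)=\int u_r\nabla p_r\cdot\nabla\Delta p_{2\tau-r}$. This function is continuous on $[0,\tau]$, since $\nabla p\in L^2+L^\infty$, and $R_\tau(u)=2(F(0)-F(\tau))$. For $r>0$, with summation over repeated indices,
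\[
F'(r)=-2\int\partial_ju_r\,\partial_{ij}p_r\,\partial_i\Delta p_{2\tau-r},\qquad F''(r)=4\int\partial_{jl}u_r\,\partial_{ijl}p_r\,\partial_i\Delta p_{2\tau-r} .
\]
At $r=\tau$, two integrations by parts give
\[
F'(\tau)=2\int\Delta p_\tau\,D^2u_\tau:D^2p_\tau-\int\Delta u_\tau(\Delta p_\tau)^2 .
\]
By \eqref{eq:heat}, $\tau|F'(\tau)|\le C\omega^3$ and $r|F''(r)|\le C\omega^3r^{\alpha/4-1/2}\tau^{-1/2-\alpha/4}$. Taylor's formula
\[
F(0)-F(\tau)=-\tau F'(\tau)+\int_0^\tau rF''(r)\,dr
\]
now yields $|R_\tau(u)|\le C\omega^3$.
\end{proof}

When $u\in L^1\cap H^{1-s}$, we have $D^2p\in\dot H^{s-1}$. The product $uD^2p$ is then the distribution defined by $\langle uD^2p,\psi\rangle=\langle D^2p,u\psi\rangle$. If it is a function that vanishes almost everywhere on $\{u=0\}$, we write $u|D^2p|^2$ for $|uD^2p|^2/u$ and $u(\Delta p)^2$ for $(\tr(uD^2p))^2/u$, with $0/0=0$.

\begin{theorem}\label{thm:weak}
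Let $d\ge1$, $0<s<1$, and let $u$ be a vanishing viscosity solution of \eqref{eq:main}. Then $uD^2p$ is a function that vanishes almost everywhere on $\{u=0\}$, and for all $0<t_1<t_2$,
\begin{equation}\label{eq:weak}
\begin{split}
I(u(t_2))+\int_{t_1}^{t_2}\Big(\frac23\int u(\Delta p)^2+(1-s)\int u|D^2p|^2&+c\,\|u\|_{\dot B}^3\Big)dt\\
&\le I(u(t_1))\le\frac3{2t_1}.
\end{split}
\end{equation}
Moreover $t\mapsto\int u(t)\log u(t)$ is nonincreasing and convex on $(0,+\infty)$.
\end{theorem}

\begin{proof}
$\bullet$ We start with \eqref{eq:weak}. By Proposition \ref{prop:limit}, $u\nabla p\in L^2_{\rm loc}([0,+\infty);L^1)$. So $u_\tau$ takes its values in $\X$ and is absolutely continuous in time with values in every $H^n$. We have
\[
\frac d{dt}I(u_\tau)=2\int u\,\nabla p\cdot\nabla\Delta p_{2\tau}=-\D(u_\tau)+R_\tau(u).
\]
For every $t>0$, $u_\tau(t)\to u(t)$ in $H^{1-s}$ as $\tau\to0$. By \eqref{eq:bounds}, Lemma \ref{lem:commutator} and dominated convergence,
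\begin{equation}\label{eq:limD}
\lim_{\tau\to0}\int_{t_1}^{t_2}\D(u_\tau)\,dt=I(u(t_1))-I(u(t_2)).
\end{equation}
In particular, by \eqref{eq:coercive}, $\sqrt{u_\tau}\,D^2p_\tau$ converges weakly along a sequence to some $S$ in $L^2((t_1,t_2)\times\R^d)$. We have $\sqrt{u_\tau}\to\sqrt u$ in this space. Also $u_\tau D^2p_\tau\to uD^2p$ in the sense of distributions, because $u_\tau\to u$ in $L^2(t_1,t_2;H^{1-s})$. Therefore
\begin{equation}\label{eq:S}
uD^2p=\sqrt u\,S,\qquad S\in L^2((t_1,t_2)\times\R^d).
\end{equation}
Thus $u|D^2p|^2\le|S|^2$ and $u(\Delta p)^2\le(\tr S)^2$. Inequality \eqref{eq:weak} follows from \eqref{eq:coercive}, \eqref{eq:limD}, lower semicontinuity and \eqref{eq:bounds}.

\smallskip
\noindent$\bullet$ Since $I(u(t))$ is nonnegative and nonincreasing, the last statement follows once we justify \eqref{eq:entropy} on $[t_1,t_2]$. For $\delta>0$ let
\[
\Psi(r)=(r+\delta)\log(r+\delta)-\delta\log\delta,\qquad\zeta(r)=\int_0^r\frac{r'}{r'+\delta}\,dr' .
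\]
A bar denotes convolution with $\varphi_\rho$. Then
\[
\frac d{dt}\int\Psi(\bar u)=-\langle\zeta(\bar u),\bar u\rangle_{\dot H^{1-s}}-\int\Psi''(\bar u)\,\nabla\bar u\cdot\big(\overline{u\nabla p}-\bar u\,\overline{\nabla p}\big).
\]
The last term is at most $2\delta^{-1}\|u\|_\infty\|\nabla\bar u\|_2\sup_{|h|\le\rho}\|\delta_h\nabla p\|_2$ in absolute value. We have $\|\nabla\bar u\|_2\le C\rho^{-s}I(u)^{1/2}$. As $\|\nabla p\|_{\dot H^s}^2=I(u)$, the supremum is at most $C\rho^sI(u)^{1/2}$, and it is $o(\rho^s)$ at each time. So this term tends to $0$ in $L^1(t_1,t_2)$ as $\rho\to0$. Since $0\le\zeta'\le1$, the functions $\zeta(\bar u)$ converge weakly to $\zeta(u)$ in $H^{1-s}$, while $\bar u\to u$ strongly. Hence
\[
\int\Psi(u(t_2))-\int\Psi(u(t_1))=-\int_{t_1}^{t_2}\langle\zeta(u),u\rangle_{\dot H^{1-s}}\,dt .
\]
Finally let $\delta\to0$. Then $\zeta(u)\to u$ weakly in $H^{1-s}$. Moreover $u\log u\in L^1$, because $u$ is bounded and has a finite second moment, so $\Psi(u)=u\log(u+\delta)+\delta\log(1+u/\delta)$ tends to $u\log u$ in $L^1$. This proves \eqref{eq:entropy} in integrated form.
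\end{proof}

\begin{corollary}\label{cor:holder}
Let $u$ be a vanishing viscosity solution of \eqref{eq:main} and let $t>0$.
\begin{enumerate}
\item If $s=1/2$, then in every dimension $\displaystyle\int_t^\infty\|u^{3/2}(t')\|_{\dot H^1}^2\,dt'\le\frac{54}t$.
\item If $d<4(1-s)$ and $\gamma=(4-4s-d)/3$, then $\displaystyle\int_t^\infty[u(t')]_{C^\gamma}^3\,dt'\le\frac{C(d,s)}t$, where $[\,\cdot\,]_{C^\gamma}$ is the H\"older seminorm.
\end{enumerate}
\end{corollary}

\begin{proof}
The first bound holds for $u^\eps$ by Corollary \ref{cor:half} and \eqref{eq:viscousbounds}. It passes to the limit because $u^\eps(t')\to u(t')$ in $L^3$. The second bound follows from \eqref{eq:bounds} and the embedding of $\dot B^\alpha_{3,3}$ in $\dot C^{\alpha-d/3}$, since $\alpha-d/3=\gamma\in(0,1)$.
\end{proof}

\subsection{The equation with a drift}

As in \cite{Pesce}, the a priori estimates tolerate a Lipschitz drift. The bound on $I$ that we obtain is uniform for large times.

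\begin{proposition}\label{prop:drift}
Let $\eps\ge0$, and let $b$ be a bounded smooth vector field with $L=\sup_t\|\nabla b(t)\|_\infty<\infty$. Let $u$ be a solution on $[0,T]$ of
\[
\partial_tu+\dv\big(u(b-\nabla p)\big)=\eps\Delta u,\qquad p=(-\Delta)^{-s}u .
\]
Assume that $u(t)$ is a probability density for each $t$, and that $u$ is $C^1$ in time with values in every $H^n$. Then, for $0<t\le T$ and with $C=C(d,s)$,
\[
I(u(t))\le\frac3t+CL,\qquad\int_t^T\D(u(t'))\,dt'\le\frac6t+CL+CL^2(T-t).
\]
\end{proposition}

\begin{proof}
The drift adds $2\int u\,\Delta p\,\dv b+2\int\Delta p\;b\cdot\nabla u$ to $\frac d{dt}I(u)$. The first term is at most $CL\sqrt{P_0}$. The second is a constant multiple of
\[
\int_{\R^d}\int_{\R^d}\frac{\big(b(x)\cdot\nabla_x+b(x')\cdot\nabla_{x'}\big)\big(u(x)-u(x')\big)^2}{|x-x'|^{d+2-2s}}\,dx\,dx' .
\]
We integrate by parts and use $|b(x)-b(x')|\le L|x-x'|$. This bounds the second term by $CL\,I(u)\le CL\sqrt{P_0}$. Since $CL\sqrt{P_0}\le\frac13P_0+C'L^2\le\frac12\D(u)+C'L^2$, we get
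\[
\frac d{dt}I(u)+\frac12\D(u)\le C'L^2,\qquad\text{and so}\qquad\frac d{dt}I(u)+\frac13I(u)^2\le C'L^2 .
\]
Comparison with the supersolution $3/t+\sqrt{3C'}L$ gives the first estimate. Integration in time gives the second.
\end{proof}

\section{Application to the trajectories of the particles}\label{sec:flow}

Equation \eqref{eq:main} is the continuity equation for the velocity $v=-\nabla p$. We now show that the particles of this gas have well defined trajectories, although the solution may have vacuum regions. We fix a vanishing viscosity solution $u$, times $0<t_0<T$, and Borel representatives of $u$ and $v$.

We first turn \eqref{eq:weak} into a pointwise Lipschitz inequality. Inequalities of this kind are the basis of the approach of Crippa and De Lellis \cite{CDL} to flows of Sobolev vector fields. To derive ours, we bound smooth averages of $\nabla v$, as in the characterization of Hardy--Sobolev spaces by Koskela and Saksman \cite{KS}. Here the Lipschitz constant is shown to be integrable only with respect to the measure $u\,dx\,dt$, and this will be enough.

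\begin{lemma}\label{lem:lusin}
There is a Borel function $g:[t_0,T]\times\R^d\to[0,+\infty]$, locally integrable with respect to $u\,dx\,dt$, such that
\begin{equation}\label{eq:lusin}
|v(t,x)-v(t,x')|\le|x-x'|\big(g(t,x)+g(t,x')\big)
\end{equation}
for all $t\in[t_0,T]$ and all $x,x'$ with $0<|x-x'|\le1/2$.
\end{lemma}

\begin{proof}
Let $M$ be the Hardy--Littlewood maximal operator in $x$. We define
\[
A_1=\int_{|h|\le6}\frac{|\delta_hu|^2}{|h|^{d+2-2s}}\,dh,\qquad A_2=\int_{|h|\le6}\frac{|\delta_hv|^2}{|h|^{d+2s}}\,dh,\qquad G=M(uD^2p)+MA_1+MA_2 .
\]
Choose $\alpha'$ with $1-s<\alpha'<\min(1,\alpha)$, and note that $\alpha+2s-1=(1+2s)/3$ lies in $(s,1)$. We have
\[
\|\delta_hu\|_3\le C|h|^{\alpha'}\big(\|u\|_3+\|u\|_{\dot B}\big),\qquad\|\delta_hv\|_3\le C|h|^{(1+2s)/3}\|u\|_{\dot B} .
\]
By Minkowski's inequality and \eqref{eq:weak}, $A_1$ and $A_2$ belong to $L^{3/2}((t_0,T)\times\R^d)$. So does $uD^2p$, by \eqref{eq:S} and because $\sqrt u$ is bounded in $L^6_x$. By the maximal theorem, $G$ belongs to the same space.

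For almost every $(t,x)$, the identity \eqref{eq:S} holds at time $t$ and $x$ is a Lebesgue point of $u$, $v$, $A_1$ and $A_2$. We fix such a point and omit $t$. Let $0<r\le1$, and let $B_r$ be the ball of radius $r$ centred at $x$. If $\chi$ is supported in $B_{2r}$ and $|\chi|+r|\nabla\chi|\le C$, the double integral form of the $\dot H^\nu$ seminorm gives
\[
\|\chi f\|_{\dot H^\nu}^2\le C\int_{B_{3r}}\int_{B_{3r}}\frac{|f(x_1)-f(x_2)|^2}{|x_1-x_2|^{d+2\nu}}\,dx_1\,dx_2+Cr^{-2\nu}\int_{B_{3r}}|f|^2 .
\]
Take $f=u-u(x)$ and $\nu=1-s$. The first term is at most $C\int_{B_{3r}}A_1$ and the second is at most $Cr^dA_1(x)$. The same argument applies to $v$ with $\nu=s$. Hence
\begin{equation}\label{eq:local}
\|\chi(u-u(x))\|_{\dot H^{1-s}}^2\le Cr^dMA_1(x),\qquad\|\chi(v-v(x))\|_{\dot H^s}^2\le Cr^dMA_2(x).
\end{equation}

Let $\psi\in C_c^\infty(B_r)$ satisfy $|\psi|+r|\nabla\psi|\le Cr^{-d}$, and choose $\chi$ equal to $1$ on $B_r$. Since $D^2p=-\nabla v$,
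\[
u(x)\langle D^2p,\psi\rangle=\langle uD^2p,\psi\rangle+\big\langle\nabla\big(\chi(v-v(x))\big),\,\psi\,(u-u(x))\big\rangle .
\]
The first term is bounded by $CM(uD^2p)(x)$. The second is bounded by the product of $\|\chi(v-v(x))\|_{\dot H^s}$ and $\|\psi(u-u(x))\|_{\dot H^{1-s}}$. By \eqref{eq:local}, applied to $\chi$ and to $r^d\psi$, this product is at most $C\sqrt{MA_1(x)\,MA_2(x)}$. We have proved that, for all such $r$ and $\psi$,
\begin{equation}\label{eq:grand}
u(x)\,|\langle\nabla v,\psi\rangle|\le CG(x).
\end{equation}

Now let $x$ and $x'$ be two such points at the same time, with $u(x),u(x')>0$ and $\rho=|x-x'|\le1/2$. The derivative $\partial_r(v*\varphi_r)(x)$ is a sum of $d$ terms $\langle\partial_iv,\psi\rangle$ with $\psi$ as above. Integrating \eqref{eq:grand} over $r\in(0,\rho)$, we get
\[
|v(x)-v*\varphi_\rho(x)|\le C\rho\,G(x)/u(x),
\]
and the analogous bound holds at $x'$. Moreover \eqref{eq:grand} with $r=2\rho$ gives $|\nabla(v*\varphi_\rho)|\le CG(x)/u(x)$ on the segment $[x,x']$. Thus \eqref{eq:lusin} holds with $g=CG/u$, provided that we set $g=+\infty$ on $\{u=0\}$ and on a Borel null set containing the points discarded above. Finally, the integral of $g$ against $u\,dx\,dt$ over a bounded set is at most that of $CG$ against $dx\,dt$, which is finite.
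\end{proof}

We shall use the superposition principle \cite[Theorem 8.2.1]{AGS}, which reads as follows. Let $(m(t))_{t\in[t_0,T]}$ be a weakly continuous curve of probability measures solving $\partial_tm+\dv(mv)=0$, with $\int_{t_0}^T\!\int|v|^2\,dm(t)\,dt<\infty$. Then there is a probability measure on $C([t_0,T];\R^d)$ which is concentrated on absolutely continuous solutions of $\dot\gamma=v(t,\gamma)$ and whose time marginals are the $m(t)$.

\begin{theorem}\label{thm:flow}
Let $d\ge1$, $0<s<1$, let $u$ be a vanishing viscosity solution of \eqref{eq:main}, and let $0<t_0<T$. There is a Borel map $X:[t_0,T]\times\R^d\to\R^d$ such that:
\begin{enumerate}
\item for $u(t_0)$-almost every $x$, the curve $X(\cdot,x)$ is an absolutely continuous solution of $\dot X=-\nabla p(t,X)$ with $X(t_0,x)=x$;
\item $u(t)=X(t,\cdot)_\#u(t_0)$ for every $t\in[t_0,T]$.
\end{enumerate}
These two properties determine $X(\cdot,x)$ for $u(t_0)$-almost every $x$. Outside a $u(t_0)$-negligible set of starting points, two distinct trajectories never meet. Finally, every weakly continuous solution of $\partial_tm=\dv(m\nabla p)$ on $[t_0,T]$ with $0\le m\le u$ is given by $m(t)=X(t,\cdot)_\#m(t_0)$.
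\end{theorem}

\begin{proof}
Let $\mathcal R\subset C([t_0,T];\R^d)$ be the Borel set of absolutely continuous solutions of $\dot\gamma=v(t,\gamma)$ such that $\int_{t_0}^Tg(t,\gamma(t))\,dt<\infty$. Let $\gamma_1,\gamma_2\in\mathcal R$. By \eqref{eq:lusin}, at almost every time at which $|\gamma_1-\gamma_2|\le1/2$,
\[
|\dot\gamma_1-\dot\gamma_2|\le\big(g(t,\gamma_1)+g(t,\gamma_2)\big)|\gamma_1-\gamma_2| .
\]
By Gr\"onwall's lemma, forward and backward in time, the closed set of times at which $\gamma_1=\gamma_2$ is also open. So two curves of $\mathcal R$ either coincide or never meet. In particular $\gamma\mapsto\gamma(t_0)$ is injective on $\mathcal R$. By the Lusin--Souslin theorem, its image $\Omega$ is a Borel set and its inverse is a Borel map. We denote this inverse by $x\mapsto X(\cdot,x)$, and set $X(t,x)=x$ for $x\notin\Omega$.

Let $\eta$ be any finite measure that is concentrated on integral curves of $v$ and whose time marginals satisfy $m(t)\le u(t)$. For every $R>0$, Lemma \ref{lem:lusin} gives
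\[
\int_{C([t_0,T];\R^d)}\int_{t_0}^Tg(t,\gamma(t))\,\mathbf 1_{|\gamma(t)|\le R}\,dt\,d\eta(\gamma)\le\int_{t_0}^T\int_{|x|\le R}g\,u\,dx\,dt<\infty .
\]
Since each curve is bounded, $\eta$ is concentrated on $\mathcal R$. Consequently $m(t_0)$ is concentrated on $\Omega$, and $\eta$ is the image of $m(t_0)$ under $x\mapsto X(\cdot,x)$.

By Proposition \ref{prop:limit}, $\int_{t_0}^T\!\int u|v|^2<\infty$. So a solution $m$ as in the statement has constant mass, and the superposition principle provides such a measure $\eta$ after normalization. This proves the last assertion. The choice $m=u$ proves (1), (2) and the absence of collisions. If $X'$ is another map with properties (1) and (2), we take for $\eta$ the image of $u(t_0)$ under $x\mapsto X'(\cdot,x)$. Then $X'(\cdot,x)\in\mathcal R$, and hence $X'(\cdot,x)=X(\cdot,x)$, for $u(t_0)$-almost every $x$.
\end{proof}

In particular, two populations driven by their common fractional pressure cannot mix.

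\begin{corollary}
Let $u$ be a vanishing viscosity solution of \eqref{eq:main} and let $0<t_0<T$. Assume that $u=m_1+m_2$ on $[t_0,T]$, where $m_1,m_2\ge0$ are weakly continuous solutions of $\partial_tm_i=\dv(m_i\nabla p)$. If $m_1(t_0)m_2(t_0)=0$ almost everywhere, then $m_1(t)m_2(t)=0$ almost everywhere for every $t\in[t_0,T]$.
\end{corollary}

\begin{proof}
The measures $m_1(t_0)$ and $m_2(t_0)$ are concentrated on disjoint Borel subsets of $\Omega$. The images of these sets under $X(t,\cdot)$ are disjoint Borel sets, because this map is injective on $\Omega$. By Theorem \ref{thm:flow}, they carry $m_1(t)$ and $m_2(t)$ respectively.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} T.~Alazard and D.~Bresch, \emph{Functional inequalities and strong Lyapunov functionals for free surface flows in fluid dynamics}, Interfaces Free Bound. \textbf{26} (2024), 1--30.

\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e, \emph{Gradient flows in metric spaces and in the space of probability measures}, 2nd ed., Birkh\"auser, Basel, 2008.

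\bibitem{BG} H.~Bae and R.~Granero-Belinch\'on, \emph{Global existence for some transport equations with nonlocal velocity}, Adv. Math. \textbf{269} (2015), 197--219.

\bibitem{Biane} P.~Biane, \emph{On the free convolution with a semi-circular distribution}, Indiana Univ. Math. J. \textbf{46} (1997), 705--718.

\bibitem{BIK} P.~Biler, C.~Imbert and G.~Karch, \emph{The nonlocal porous medium equation: Barenblatt profiles and other weak solutions}, Arch. Ration. Mech. Anal. \textbf{215} (2015), 497--529.

\bibitem{BKM} P.~Biler, G.~Karch and R.~Monneau, \emph{Nonlinear diffusion of dislocation density and self-similar solutions}, Comm. Math. Phys. \textbf{294} (2010), 145--168.

\bibitem{CS} L.~Caffarelli and L.~Silvestre, \emph{An extension problem related to the fractional Laplacian}, Comm. Partial Differential Equations \textbf{32} (2007), 1245--1260.

\bibitem{CSV} L.~Caffarelli, F.~Soria and J.~L.~V\'azquez, \emph{Regularity of solutions of the fractional porous medium flow}, J. Eur. Math. Soc. \textbf{15} (2013), 1701--1746.

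\bibitem{CV11} L.~Caffarelli and J.~L.~V\'azquez, \emph{Nonlinear porous medium flow with fractional potential pressure}, Arch. Ration. Mech. Anal. \textbf{202} (2011), 537--565.

\bibitem{CV16} L.~Caffarelli and J.~L.~V\'azquez, \emph{Regularity of solutions of the fractional porous medium flow with exponent $1/2$}, St. Petersburg Math. J. \textbf{27} (2016), 437--460.

\bibitem{CHSV} J.~A.~Carrillo, Y.~Huang, M.~C.~Santos and J.~L.~V\'azquez, \emph{Exponential convergence towards stationary states for the 1D porous medium equation with fractional pressure}, J. Differential Equations \textbf{258} (2015), 736--763.

\bibitem{CJ} Y.-P.~Choi and I.-J.~Jeong, \emph{Classical solutions for fractional porous medium flow}, Nonlinear Anal. \textbf{210} (2021), 112393.

\bibitem{CET} P.~Constantin, W.~E and E.~S.~Titi, \emph{Onsager's conjecture on the energy conservation for solutions of Euler's equation}, Comm. Math. Phys. \textbf{165} (1994), 207--209.

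\bibitem{CDL} G.~Crippa and C.~De~Lellis, \emph{Estimates and regularity results for the DiPerna--Lions flow}, J. Reine Angew. Math. \textbf{616} (2008), 15--46.

\bibitem{DL} R.~J.~DiPerna and P.-L.~Lions, \emph{Ordinary differential equations, transport theory and Sobolev spaces}, Invent. Math. \textbf{98} (1989), 511--547.

\bibitem{IO} P.~Isett and S.-J.~Oh, \emph{A heat flow approach to Onsager's conjecture for the Euler equations on manifolds}, Trans. Amer. Math. Soc. \textbf{368} (2016), 6519--6537.

\bibitem{KS} P.~Koskela and E.~Saksman, \emph{Pointwise characterizations of Hardy--Sobolev functions}, Math. Res. Lett. \textbf{15} (2008), 727--744.

\bibitem{LMS} S.~Lisini, E.~Mainini and A.~Segatti, \emph{A gradient flow approach to the porous medium equation with fractional pressure}, Arch. Ration. Mech. Anal. \textbf{227} (2018), 567--606.

\bibitem{Pesce} V.~Pesce, \emph{Regularity of solutions of the Dyson equation and applications}, arXiv:2605.26968 (2026).

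\bibitem{Serfaty} S.~Serfaty, \emph{Mean field limit for Coulomb-type flows}, with an appendix by M.~Duerinckx and S.~Serfaty, Duke Math. J. \textbf{169} (2020), 2887--2935.

\end{thebibliography}

\end{document}
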